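# The Topology of Regular Feasible Sets on the Power Flow Manifold

Claude

*Autonomous unpublished manuscript*

***Abstract*— Projected gradient descent can be run as a feedback controller on an AC power grid if the feasible set is regular, that is, if the active constraints are linearly independent and the power flow Jacobian is nonsingular at every feasible state. We ask which sets satisfy these hypotheses, for networks with one slack bus, box limits on the injections, and a common voltage band.**

**A compact manifold with boundary, of dimension $d\ge1$, is diffeomorphic to a regular feasible set if and only if it is parallelizable and has no closed component. The map from states to set-points can approximate any immersion into $\mathbb R^d$. This holds with an arbitrarily narrow voltage band, nearly uniform R/X ratios, and a segment of nonsingular states joining each feasible state to the no-load state.**

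**For radial networks with one controllable inverter, and without the segment property, the regular feasible sets are up to homeomorphism exactly the compact orientable surfaces without closed components. With ten or more set-points, radial networks cannot approximate every shape. The networks we construct are large and operate close to voltage collapse.**

## I. Introduction

In online power system optimization, a controller adjusts a few injections and the grid determines the rest of the state. Hauswirth, Bolognani, Hug and Dörfler [1] showed that such a loop can reproduce projected gradient descent on the feasible part $\mathcal K$ of the power flow manifold. Their global result [1, Corollary 2] makes two geometric assumptions. The active constraints must be linearly independent, which holds generically [2], and the power flow Jacobian must be nonsingular on $\mathcal K$. Their case study is a small distribution grid with two generators.

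These assumptions make the set-points a local coordinate system on $\mathcal K$. We ask what they imply globally. Which manifolds can $\mathcal K$ be? If $\mathcal K$ is connected and all voltages are nearly nominal, do the set-points determine the state?

Several kinds of results bear on these questions. Small examples have solution spaces with holes [3], disconnected feasible sets [4], [5], and multiple stable load flows [6]. Deciding feasibility is NP-hard [7], even on trees [8]. In the other direction, a distinguished high-voltage solution is available under light loading [9], on radial networks with a uniform R/X ratio [10], and on DC grids [11]. The roles of nonsingularity and uniqueness in control through injections are studied in [12]. We are not aware of an earlier characterization of the feasible sets on which the Jacobian is nonsingular.

We show that being immersed in set-point space is the only restriction on their topology. Every immersion of a compact $d$-manifold with boundary into $\mathbb R^d$ is, up to a $C^1$-small error, the set-point map of a meshed network (Theorem 2). This gives a classification (Corollary 1). It also gives grids in which a closed loop of set-points leads to a different state, although no limit is violated and no singularity is met (Corollary 2). Cuspidal robots behave in a similar way [13]. For radial networks we classify the feasible sets of a single inverter (Theorem 3), and we show that Theorem 2 needs meshes when $d\ge10$ (Proposition 3).

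These are universality theorems in the spirit of Mnëv [14] and Kapovich and Millson [15]. Here, however, no voltage is fixed except at the slack bus, and the equations must be nonsingular at every feasible state. We use many weakly coupled subnetworks, each near its own fold. The same scaling appears in the theory of weakly connected neural networks [16].

Section II fixes the model and collects the tools. Section III reduces the design of networks to that of quadratic systems. Sections IV and V treat meshed and radial networks.

### A. Notation

We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_i$ for the $i$-th unit vector. Quotients of vectors are componentwise. For $e,\sigma\in\mathbb C$ let $\langle e,\sigma\rangle=\operatorname{Re}(e\bar\sigma)$. Manifolds are smooth and nonempty. A component of a compact manifold is *closed* if it has no boundary.

## II. Preliminaries

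### A. Regular feasible sets

Throughout, fix any $\varepsilon\in(0,0.1]$ and any nonempty open interval $\Theta\subset(0,\pi/2)$. A *direction* is a number $e\in\mathbb C$ with $|e|=1$ and $\arg e\in\Theta$.

A *network* is a connected graph on buses $0,\dots,n$, without shunts, whose line impedances are positive multiples of directions. It is *radial* if the graph is a tree. The slack bus has voltage $u_0=1$. With $Y$ the admittance matrix, the other voltages $u_i=v_i\exp(\mathrm i\theta_i)\neq0$ determine the injections

$$p_i+\mathrm iq_i=u_i\overline{(Yu)_i},\qquad i=1,\dots,n. \tag{1}$$

The solutions of (1), with angles taken modulo $2\pi$, form the power flow manifold $\mathcal M$. The *Jacobian* is the derivative of the real map $u\mapsto(p,q)$. The feasible set $\mathcal K\subset\mathcal M$ is defined by finite limits

$$\underline p_i\le p_i\le\overline p_i,\qquad \underline q_i\le q_i\le\overline q_i,\qquad 1-\varepsilon\le v_i\le1+\varepsilon . \tag{2}$$

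A coordinate $p_i$ or $q_i$ whose two limits coincide is *fixed* and counts as an equality constraint. The remaining ones are the *set-points* $x\in\mathbb R^d$, where $d\ge1$. We write $\pi:\mathcal K\to\mathbb R^d$ for the set-point map.

**Definition 1.** *The set $\mathcal K$ is* regular *if, at each of its points, the Jacobian is nonsingular and the equality constraints and active inequalities have independent differentials on $\mathcal M$. A state $u$ is* normal *if the states $\mathbf 1+\lambda(u-\mathbf 1)$, $0\le\lambda\le1$, all have nonsingular Jacobian and satisfy the voltage limits.*

A normal state lies in the same nonsingular component of $\mathcal M$ as the no-load state $\mathbf 1$.

We use the following form of Ohm's law. If a line of impedance $z$ delivers power $S$ to a bus with voltage $u$, then the voltage and the power at its sending end are

$$u\,(1+z\bar S/|u|^2)\qquad\text{and}\qquad S+z|S|^2/|u|^2 . \tag{3}$$

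### B. Immersions

**Lemma 1.** *A nonempty regular feasible set is a compact $d$-manifold with corners, and $\pi$ is an immersion. Hence it is parallelizable and has no closed component.*

*Proof.* The voltage limits give compactness. Near a feasible state, $(p,q)$ are coordinates on $\mathcal M$. So $x$ is a coordinate system on the subset where the fixed injections have their prescribed values, and independent inequalities cut out a manifold with corners. The differential of $\pi$ trivializes its tangent bundle. A closed component would have a compact, open and nonempty image in $\mathbb R^d$. □

**Theorem 1.** *(Hirsch [17]) Every connected, noncompact, parallelizable $d$-manifold without boundary admits an immersion into $\mathbb R^d$.*

### C. Perturbation and approximation

The next lemma is a standard form of the isotopy theorem.

**Lemma 2.** *Let $F$ be a smooth map defined near a compact convex polytope $\Pi$. Suppose that at each zero in $\Pi$ the rows of $\nabla F$ and the normals of the active facets are linearly independent. Then the same holds for every smooth $\tilde F$ that is sufficiently $C^2$-close to $F$ on $\Pi$. The two zero sets in $\Pi$ are related by a diffeomorphism that tends to the identity in $C^1$ as $\tilde F\to F$.*

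*Proof.* Near each zero, $\nabla F$ has a smooth right inverse with range parallel to the active facets. A partition of unity gives a right inverse $R$, tangent to all faces, on a neighborhood of the zero set.

Let $F_s=F+s(\tilde F-F)$ for $0\le s\le1$. For $\tilde F$ close to $F$, all zeros of $F_s$ lie in a fixed smaller neighborhood and $\nabla F_s\,R$ is invertible there. This gives the independence. Cut off the vector field $-R(\nabla F_s\,R)^{-1}(\tilde F-F)$ outside that neighborhood. It is $C^1$-small and tangent to all faces, and its flow preserves the equation $F_s=0$. □

Nonlinear inequalities are covered as well, by adding their values as variables. The proof of the next lemma is the usual one from neural network approximation [18].

**Lemma 3.** *Let $\Pi\subset\mathbb R^k$ be a compact convex polytope. For every sufficiently small $a_0>0$, the span of the functions $\xi\mapsto\sqrt{1+a^T\xi}$, $a\in(0,a_0)^k$, approximates every smooth function in $C^2(\Pi)$.*

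*Proof.* The closed span contains all derivatives with respect to $a$, and their limits as $a\to0$. These limits are nonzero multiples of all monomials. □

## III. Networks near Voltage Collapse

### A. Quadratic models

A *model* consists of the following data.

- A network, called the *core*. We let $Z$ be the inverse of its admittance matrix with the slack row and column deleted. That matrix is invertible because its real part is positive definite.
- A compact box $X\subset\mathbb R^d$ with nonempty interior, and a matrix $E$ with distinct columns of the form $\mathbf 1_i$ or $\mathrm i\mathbf 1_i$, which places the set-points at core buses.
- Finitely many *cells*. Cell $j$ has a non-slack core bus $i(j)$ as its *port*, a direction $e_j$, a gain $\kappa_j>0$, an offset $c_j\in\mathbb R$, and a range $T_j$, which is $\mathbb R$ or a closed half-line.
- A nondegenerate closed interval $W_i$, possibly unbounded, for each non-slack core bus.

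The *model set* $\mathcal K_0$ consists of the pairs $(x,t)$ that satisfy

$$t_j^2=w_{i(j)}+c_j,\qquad\text{where } w=\operatorname{Re}\Big(Z\,\overline{\big(Ex+\textstyle\sum_k\kappa_kt_ke_k\mathbf 1_{i(k)}\big)}\Big), \tag{4}$$

together with $x\in X$, $t_j\in T_j$ and $w_i\in W_i$. It is compact because $w$ is linear in $(x,t)$. The derivative of (4) with respect to $t$ is

$$J(t)=2\operatorname{diag}(t)-A,\qquad A_{jk}=\kappa_k\operatorname{Re}\big(Z_{i(j)i(k)}\bar e_k\big). \tag{5}$$

The model is *regular* if, at every point of $\mathcal K_0$, the matrix $J$ is invertible and the active inequalities have independent differentials on the solution manifold of (4).

### B. A fold at nominal voltage

We implement a cell with direction $e$ and offset $c$ as a path from the port, through a middle bus, to a leaf. Take $\rho>0$, a small $\delta>0$, and $\tau_0\in I:=[0.89,1.11]$ with $\tau_0\ne1$. Put

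$$a=\tau_0(1-\tau_0),\qquad \beta=\tfrac12\tau_0^2(2\tau_0-1).$$

The line at the port has impedance $\rho e$, and the line at the leaf has impedance $\rho a^2e/\beta$. The fixed injections at the leaf and at the middle bus are, respectively,

$$-\frac{e}{\rho}\,\frac\beta a\qquad\text{and}\qquad \frac e\rho\Big(\frac\beta a+\frac\beta{\tau_0^2}+\delta^2c\Big).$$

**Lemma 4.** *Let the leaf have voltage magnitude $\tau\in I$, and define*

$$m=\tau+a/\tau,\qquad \Delta=\beta(\tau^{-2}-\tau_0^{-2})-\delta^2c,\qquad G=m^2-m+\beta(\tau^{-2}-\tau_0^{-2}).$$

*For small $\delta$, the three voltages of the cell have the same phase, and the middle bus has magnitude $m$. The port magnitude and the power injected into the port are*

$$V(\tau)=1+\frac{G-\delta^2c}{m},\qquad S(\tau)=-\frac e\rho\,\Delta\Big(1+\frac\Delta{m^2}\Big). \tag{6}$$

*Moreover, $m(\tau_0)=1$, $G(\tau_0)=G'(\tau_0)=0$, and $G''\ge1/2$ on $I$.*

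*Proof.* The values at $\tau_0$ follow from $m'(\tau_0)=2-1/\tau_0=2\beta/\tau_0^3$. On $I$ we have $|a|<1/8$, $3/4<m<5/4$ and $\beta>0.3$. Therefore

$$G''=2m'^2+(2m-1)\,2a\tau^{-3}+6\beta\tau^{-4}\ge0-0.6+1.1 .$$

By (3), the middle voltage is $m/\tau$ times the leaf voltage, and the line from the port delivers $e\Delta/\rho$ to the middle bus. A second application of (3) gives $S$, and shows that the port voltage is $V/m$ times the middle voltage, with $V=m+\Delta/m$. This agrees with (6), and $V>0$ because $G\ge0$. □

We now match the range $T$ and the gain $\kappa$. Let $\tau^*$ be $1-\varepsilon$, $1+\varepsilon$ or $1-\varepsilon/2$, according as $T$ is $[t^*,\infty)$, $(-\infty,t^*]$ or $\mathbb R$. In the last case put $t^*=0$. Let $\alpha$ be the value of $\sqrt{G''(\tau_0)/2}$ for $\tau_0=\tau^*$. Choose

$$\tau_0=\tau^*-\delta t^*/\alpha,\qquad \rho=\frac{2-1/\tau^*}{\alpha\kappa},$$

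and write $\tau=\tau_0+\delta t/\alpha$. For bounded $t$ and small $\delta$, the voltage limits at the leaf say exactly that $t\in T$. Equation (6) becomes

$$V=1+\delta^2(t^2-c)+O(\delta^3),\qquad S=\delta\kappa te+O(\delta^2), \tag{7}$$

where $V$ and $S$ are smooth in $(\delta,t)$.

### C. Realization of models

**Proposition 1.** *For every regular model and every $\zeta>0$ there is a network with a regular feasible set $\mathcal K$ and a diffeomorphism $\Phi:\mathcal K_0\to\mathcal K$ such that $\pi\circ\Phi$ is within $\zeta$ of $(x,t)\mapsto x$ in $C^1$. All feasible states have $|\theta_i|<\zeta$. The network is radial if the core is.*

*Proof. Construction.* Multiply the core impedances by $\delta$, let the core injections be $\delta Ex$ with $x\in X$, and attach the cells.

For each finite endpoint $w^*$ of an interval $W_i$, attach one more leaf to bus $i$, called a *probe*. Let $\tau^*=1-\varepsilon$ for a lower endpoint and $\tau^*=1+\varepsilon$ for an upper one. The probe has line impedance $\delta^{-2}e$ and injection $-\delta^2ae$, where $e$ is any direction and $a=\tau^*(1+\delta^2w^*-\tau^*)$. By (3), it injects $S=O(\delta^2)$ into bus $i$, and the magnitude at bus $i$ is $V(\tau)=\tau+a/\tau$. We have $V'>1/2$ on $I$ and $V(\tau^*)=1+\delta^2w^*$.

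*Reduced equations.* Let $\varsigma$ be the vector of total injections into the core, including the powers $S$ of cells and probes. The power flow equations reduce to

$$u=\mathbf 1+\delta Z\,\overline{(\varsigma/u)},\qquad |u_{i(j)}|=V_j(\tau_j), \tag{8}$$

where $u$ now denotes the core voltages and $j$ runs over cells and probes.

This reduction is available near any state of $\mathcal M$, whatever its injections. Indeed, (3) expresses $V_j$ and $S_j$ as smooth functions of $\tau_j$ and the injections, and the eliminated voltages as smooth functions of these and the port voltage. Hence the Jacobian is nonsingular whenever the linearization of (8) in $(u,\tau)$, with all bus injections frozen, has trivial kernel.

*Localization.* Consider any feasible state, and let $r$ be the maximum of $|\tau_j-\tau_{0,j}|$ over the cells. By (6), $\varsigma=O(r+\delta)$. Since $|u_i|\ge0.9$, equation (8) gives $u-\mathbf 1=O(\delta(r+\delta))$. Lemma 4 then yields

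$$r^2/4\le\max_jG_j(\tau_j)=O(\delta(r+\delta)).$$

Thus $r=O(\delta)$ and $u=\mathbf 1+O(\delta^2)$, and every probe has $\tau=\tau^*+O(\delta^2)$. All phase angles are $O(\delta^2)$. Only leaves can reach a voltage limit.

*The limit $\delta\to0$.* Write $u=\mathbf 1+\delta^2\hat u$. Use the variables $t_j$ of (7) for the cells, and write $\tau=\tau^*+\delta^2t'$ for the probes. By localization, these variables are bounded on $\mathcal K$, uniformly in $\delta$.

Divided by $\delta^2$, the equations (8) take the form $F_\delta(x,t,t',\hat u)=0$, with $F$ smooth at $\delta=0$. The limits (2) become $x\in X$, $t_j\in T_j$, and a sign condition on each $t'$. Intersecting with a large box, we identify $\mathcal K$ with the zero set of $F_\delta$ in a fixed polytope.

By (7), the system $F_0=0$ gives $\hat u$ as a linear function of $(x,t)$ with $\operatorname{Re}\hat u=w$. Its remaining equations are (4) and one equation $w_i=w^*+(2-1/\tau^*)t'$ for each probe. Its zero set is therefore a graph over $\mathcal K_0$.

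Since the model is regular, Lemma 2 applies, and the derivative of $F_0$ in $(t,t',\hat u)$ is invertible on the zero set. For small $\delta$ we obtain $\Phi$, the nonsingularity of the Jacobian, and the independence of the active constraints.

Finally, divide all admittances and injections by $\delta$. The voltages are unchanged, and the set-points become $x$. □

**Proposition 2.** *In Proposition 1, suppose that all $W_i=\mathbb R$, that all $T_j$ are bounded below, and that $J+\mu\,\mathrm{Id}$ is invertible on $\mathcal K_0$ for all $\mu\ge0$. Then the network can be chosen so that every feasible state is normal.*

*Proof.* There are no probes, and all cells have $\tau^*=1-\varepsilon$ and the same $\alpha$. Fix a feasible state and consider its segment, with parameter $\lambda$.

Along the segment, core and middle voltages are $1+O(\delta)$. A leaf voltage $\tau\exp(\mathrm i\theta)$ has $\tau\le\cos\theta$. Along the segment its magnitude is therefore at most $1$ and at least $(1-\lambda)\cos\theta+\lambda\tau\ge\tau$. So the voltage limits hold.

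The core voltages on the segment are $\mathbf 1+O(\delta^2)$, and hence $\varsigma=O(\delta)$ by (8). Let $V_j'(\lambda)$ and $S_j'(\lambda)$ be the derivatives in $\tau_j$ at the state with parameter $\lambda$, with the injections of that state frozen. Linearizing (8) and eliminating the core voltages leaves the matrix

$$N(\lambda)=\operatorname{diag}\big(V_j'(\lambda)\big)-\delta\Big[\operatorname{Re}\big(Z_{i(j)i(k)}\overline{S_k'(\lambda)}\big)\Big]_{jk}+O(\delta^2).$$

By (7), $N(1)=\delta\alpha J+O(\delta^2)$.

The quantities $V_j'$ and $S_j'$ are smooth functions of $\delta$ and the three voltages of the cell. At $\delta=0$ these voltages are $(1,1,1-\lambda\varepsilon)$, and the ratio of the two line impedances is $\beta/a^2=(1-2\varepsilon)/(2\varepsilon^2)$. At this state, (3) gives

$$V_j'(\lambda)=\frac{1-2\lambda\varepsilon-(1-2\varepsilon)\lambda^2}{1-\lambda\varepsilon}=(1-\lambda)\gamma(\lambda),\qquad \gamma(\lambda)=\frac{1+(1-2\varepsilon)\lambda}{1-\lambda\varepsilon}\ge1 .$$

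For $\delta>0$, integrating the $\lambda$-derivatives gives

$$V_j'(\lambda)-V_j'(1)=(1-\lambda)\big(\gamma(\lambda)+O(\delta)\big),\qquad S_j'(\lambda)-S_j'(1)=O(1-\lambda).$$

With $\mu=(1-\lambda)\gamma(\lambda)/(\delta\alpha)$, we conclude that

$$N(\lambda)=\delta\alpha\big(J+\mu\,\mathrm{Id}+O(\delta(1+\mu))\big).$$

By compactness, $(1+\mu)\|(J+\mu\,\mathrm{Id})^{-1}\|$ is bounded for $\mu\ge0$ on a neighborhood of $\mathcal K_0$. Hence $N(\lambda)$ is invertible for small $\delta$, uniformly in $\lambda$ and in the state. □

## IV. Meshed Networks

### A. Synthesis of the core

Apart from a diagonal shift, the impedance matrix of a meshed core can be prescribed freely.

**Lemma 5.** *Let $Z_0$ be a complex symmetric matrix and $e$ a direction. For all large $\Lambda$ there is a core such that $Z_0+\Lambda e\,\mathrm{Id}$ is a principal submatrix of $Z$.*

*Proof.* Call the buses that index $Z_0$ terminals. We need the Schur complement of the admittance matrix onto the terminals, with the slack row and column deleted, to equal

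$$(Z_0+\Lambda e\,\mathrm{Id})^{-1}=(\Lambda e)^{-1}\mathrm{Id}+O(\Lambda^{-2}).$$

Take a direction $e'\ne e$. Join two terminals by a path with $k\ge1$ internal buses and lines of impedance $e$. Join each internal bus to the slack by a line of impedance $e'/L$. This ladder contributes the off-diagonal entry $-e^{-k-1}/\det Y_k$, where $Y_k$ is its internal tridiagonal block.

As $L\to\infty$ we have $\det Y_k\sim(L/e')^k$, so the phase of this entry tends to that of $-e^{-1}(e'/e)^k$. Since $0<|\arg(e'/e)|<\pi/2$, there are finitely many ladders whose entries contain $0$ in the interior of their convex hull.

Contributions scale with the admittances and add in parallel. We can therefore produce all the required off-diagonal entries while contributing only $O(\Lambda^{-2})$ to the diagonal. Each diagonal entry then lacks $(\Lambda e)^{-1}+O(\Lambda^{-2})$. A single line to the slack supplies this amount, and its impedance angle lies in $\Theta$ for large $\Lambda$. □

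Although $Z$ is symmetric, the matrix $A$ in (5) need not be. If two cells have different directions, one complex entry of $Z$ controls $A_{jk}$ and $A_{kj}$ independently. We use this to build a feedback loop between two layers of cells.

### B. Realization of immersions

**Theorem 2.** *Let $\Sigma$ be a compact $d$-manifold with boundary, let $\iota:\Sigma\to\mathbb R^d$ be an immersion, and let $\zeta>0$. There is a network whose set-points are $d$ active power injections, such that:*

(1) *its feasible set $\mathcal K$ is regular;*

(2) *there is a diffeomorphism $\Phi:\Sigma\to\mathcal K$ with $\|\pi\circ\Phi-\iota\|_{C^1}<\zeta$;*

(3) *every feasible state is normal and has $|\theta_i|<\zeta$ at all buses.*

*Proof. Equations for $\Sigma$.* Extend $\iota$ to an immersion of a manifold $\Sigma'$ obtained by adding an open collar. Choose a smooth $\varrho:\Sigma'\to(-1,1)$ with regular value $0$ and $\Sigma=\{\varrho\ge0\}$. Choose also an embedding $\psi:\Sigma'\to(2,3)^k$.

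The map $(\omega,\nu)\mapsto(\iota(\omega),\psi(\omega)+\nu)$ is a local diffeomorphism, and it is injective on $\Sigma\times\{0\}$. So it maps a neighborhood of $\Sigma\times\{0\}$ diffeomorphically onto an open set $U\subset\mathbb R^d\times\mathbb R^k$. Let $\omega(x,y')$ be the first component of the inverse. Since $\iota(\omega(x,y'))=x$, we have $\nabla_{y'}\omega=0$.

Let $\chi$ be a smooth function with values in $[0,1]$ and compact support in $U$, equal to $1$ near the image of $\Sigma\times\{0\}$. Put $P_0=\chi\cdot(4+\varrho(\omega))$. For $1\le i\le k$, let $P_i$ be a smooth function that equals $\psi_i(\omega)^2$ near the support of $\chi$. Choose a box $X$ with $\iota(\Sigma)$ in its interior. For $y=(y_0,y')$, consider the equations

$$y_i^2=P_i(x,y'),\qquad 0\le i\le k, \tag{9}$$

on the polytope

$$\Pi=X\times\big\{y:\ y_0\ge2,\ \ y_1,\dots,y_k\ge1,\ \ \textstyle\sum_iy_i\le3(k+1)\big\}.$$

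At a solution, $y_0\ge2$ forces $\chi>0$ and $\varrho(\omega)\ge0$. The other equations then give $y'=\psi(\omega)$. The solutions are therefore exactly the points

$$\big(\iota(\omega),\sqrt{4+\varrho(\omega)},\psi(\omega)\big),\qquad\omega\in\Sigma.$$

At these points $\nabla_yP=0$. Only the facet $y_0=2$ can be active, and it is met transversally. Hence Lemma 2 applies to (9).

*A quadratic system.* By Lemma 3, approximate $P$ in $C^2(\Pi)$ by

$$\tilde P_i=\sum_{l\ge1}B_{il}\sqrt{\ell_l(x,y)},$$

with finitely many affine functions $\ell_l$ that are positive on $\Pi$. The perturbed solution set is a $C^1$-close copy of $\Sigma$, and we may assume $\|\nabla_y\tilde P\|<1$ on it.

Put $\ell_0=3(k+1)-\sum_iy_i$ and $B_{i0}=0$. For $\eta>0$, take the variables $t=(\eta y,h)$ and the system

$$(\eta y_i)^2=\eta^2\sum_lB_{il}h_l,\qquad h_l^2=\ell_l(x,y), \tag{10}$$

subject to $x\in X$, $y_0\ge2$, $y_i\ge1$ for $i\ge1$, and $h_l\ge0$. The equation for $h_0$ forces $(x,y)\in\Pi$. So the solution set of (10) is a graph over the perturbed copy of $\Sigma$, and all $h_l$ are positive on it.

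Let $C=\nabla_y\ell$, and let $J$ be the derivative of (10) in $t$. For $\mu\ge0$, the Schur complement of the $h$-block in $J+\mu\,\mathrm{Id}$ is

$$2\eta\operatorname{diag}(y)+\mu\,\mathrm{Id}-\eta\,B\big(2\operatorname{diag}(h)+\mu\,\mathrm{Id}\big)^{-1}C .$$

We have $B(2\operatorname{diag}(h))^{-1}C=\nabla_y\tilde P$. The last term therefore has norm at most $\eta(1+L\mu)$, with $L$ independent of $\eta$, $\mu$ and the solution. The first two terms form a diagonal matrix with entries at least $2\eta+\mu$. Fix $\eta$ with $\eta L<1$. Then $J+\mu\,\mathrm{Id}$ is invertible for all $\mu\ge0$.

*A model.* Give each variable of (10) a cell of gain $1$ at its own terminal, and give each set-point a further terminal. Use a direction $e$ for the $y$-cells and a direction $e'\ne e$ for the $h$-cells.

For a $y$-cell $i$ and an $h$-cell $l$, define the symmetric entry of $Z_0$ by

$$\operatorname{Re}\big((Z_0)_{il}\,\overline{e'}\big)=\eta^2B_{il},\qquad \operatorname{Re}\big((Z_0)_{il}\,\bar e\big)=C_{li}/\eta .$$

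The entry between the $h$-cell $l$ and the set-point $x_j$ is $\partial\ell_l/\partial x_j$. All other entries vanish.

Lemma 5 provides a core. Its equations (4) differ from (10) only by constants and by diagonal terms $A_{jj}t_j$. Translating $t_j$ by $A_{jj}/2$ removes the diagonal terms and preserves $J$. We then choose the offsets and the lower endpoints of the ranges to recover (10) exactly, and take all $W_i=\mathbb R$. Propositions 1 and 2 complete the proof. □

**Corollary 1.** *A compact manifold with boundary, of dimension $d\ge1$, is diffeomorphic to a regular feasible set if and only if it is parallelizable and has no closed component. The same is true if all feasible states are required to be normal.*

*Proof.* Necessity is Lemma 1. For sufficiency, add an open collar, apply Theorem 1 to each component, and use Theorem 2. □

For $d\le3$, parallelizability is equivalent to orientability. Thus a torus with a disc removed is a regular feasible set for two generators, while a Möbius band is not.

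**Corollary 2.** *For every $N\ge1$ there is a network with two active power set-points and a connected regular feasible set of normal states, with the following properties.*

(1) *The set-points can be driven around a circle through feasible states, and the grid first returns to its initial state after $N$ turns.*

(2) *The cost $(x_1-2)^2+x_2^2$ has exactly $N$ global minimizers. They share the same set-points, and each is an asymptotically stable equilibrium of projected gradient descent for every Riemannian metric.*

*Proof.* Apply Theorem 2 to the annulus $1\le|\omega|\le3$ in $\mathbb C$, with $\iota(\omega)=\omega^N/|\omega|^{N-1}$. For small $\zeta$, the preimage of the circle $|x|=2$ is one circle in the interior of $\mathcal K$, which covers it $N$ times. This proves (1).

The $N$ preimages of $(2,0)$ are the global minimizers. They are interior and nondegenerate, because $\pi$ is a local diffeomorphism. Near each of them the projection is inactive, and the gradient flow is asymptotically stable. □

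## V. Radial Distribution Networks

An *inverter* is a bus whose active and reactive injections are both set-points. We first consider radial networks with one inverter and no other set-point.

### A. Feeders as compositions of shears

Let the core be a path from the slack bus to the inverter. Moving along it, record the pair $(\sigma,w)\in\mathbb C\times\mathbb R$, where $\sigma$ is the total model injection still ahead and $w$ is as in (4). At the start $w=0$. At the end $\sigma=x$, where we identify $\mathbb R^2$ with $\mathbb C$.

A line of impedance $\rho e$ acts by

$$(\sigma,w)\mapsto(\sigma,\ w+\rho\langle e,\sigma\rangle). \tag{11}$$

A cell with range $[0,\infty)$ or $(-\infty,0]$ subtracts $\pm\kappa\sqrt{w+c}\,e$ from $\sigma$. By Lemma 3, several such cells at one bus, with large offsets, approximate any smooth shear

$$(\sigma,w)\mapsto(\sigma+f(w)e,\ w) \tag{12}$$

in $C^2$ on a given compact set. Their variables $t_j$ do not vanish on that set. We call a succession of lines and such cells a *section*. The next lemma uses the classical device of composing shears; see, for example, [19].

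**Lemma 6.** *For every smooth $H:\mathbb C\to\mathbb R$, sections approximate the map $(\sigma,w)\mapsto(\sigma,w+H(\sigma))$ in $C^2$ on compact sets.*

*Proof.* Sections approximate all finite compositions of (11) and (12). For fixed $e$, these maps change only $\xi=\langle e,\sigma\rangle$ and $w$.

Apply (11) with $\rho=1$, then (12) with $f(w)=-w$, then (11) again. The result is the quarter turn $R(\xi,w)=(-w,\xi)$. Applying $R$, then (12), then $R^3$ gives $(\xi,w)\mapsto(\xi,w-f(\xi))$.

We can therefore add to $w$ any finite sum of functions of the forms $\langle e,\sigma\rangle$. Since $\Theta$ is open, the powers $\langle e,\sigma\rangle^k$ span the homogeneous polynomials of degree $k$. Polynomial approximation finishes the proof. □

### B. The feasible sets of one inverter

**Theorem 3.** *Consider radial networks with one inverter and no other set-point.*

(1) *For every compact domain $D\subset\mathbb R^2$ with smooth boundary and every $\zeta>0$, some such network has a regular feasible set $\mathcal K$ and a diffeomorphism $\Phi:D\to\mathcal K$ with $\|\pi\circ\Phi-\mathrm{id}\|_{C^1}<\zeta$.*

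(2) *A compact surface is homeomorphic to a regular feasible set of such a network if and only if it is orientable and has no closed component.*

*Proof.* For (1), write $D=\{\varrho\ge0\}$, with $0$ a regular value of $\varrho$. Start the core with two lines of different directions, and impose bounded intervals $W_1,W_2$ at their ends. This confines the initial value $\sigma_0$ of $\sigma$ to a parallelogram $Q$, which we choose to contain $D$ in its interior.

By Lemma 6, continue with a section after which the pair is $C^2$-close to $(\sigma_0,\varrho(\sigma_0))$ on $Q$. Impose $w\ge0$ there and place the inverter, with a box $X$ large enough to be inactive. The value $\sigma_0$ determines all model variables, and $\sigma_0\mapsto x$ is $C^2$-close to the identity. A vector in the kernel of $J$ leaves $x$, hence $\sigma_0$, and hence every $t_j$ unchanged to first order. So $J$ is invertible. Lemma 2 and Proposition 1 give (1).

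Necessity in (2) is Lemma 1. For sufficiency, we first treat a connected surface of genus $g$ with $b\ge1$ boundary circles.

*The surface.* Fix a direction $e$, and use the coordinates $\xi_1=\langle e,\sigma_0\rangle$ and $\xi_2=\langle\mathrm ie,\sigma_0\rangle$. Build $D$ from the rectangle $[1,8]\times[0,4g+1]$ as follows.

- Remove the windows $(2,5)\times(4j+1,4j+4)$ for $0\le j<g$.
- Add the tongues $[3,4]\times[4j+1,4j+3]$ for $0\le j\le g$.
- Remove $b-1$ open discs with disjoint closures in $(6,7)\times(0,1)$.
- Round all corners slightly.

Let $\nu$ be a smooth function that equals $0$ on $(-\infty,3/2]$, equals $5$ on $[5/2,\infty)$, and has positive derivative in between. Put $H=\xi_1-\nu(\xi_2-4j)$ on the $j$-th tongue and $H=\xi_1$ on the rest of $D$. Extend $H$ smoothly to the plane. Then $\partial H/\partial\xi_1=1$ on $D$, and $\{H=0\}$ crosses each tongue in one arc. Define

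$$\Sigma=\big\{(\xi,t):\ \xi\in D,\ \ t^2=H(\xi),\ \ -t\le\sqrt{9/2}\big\}. \tag{13}$$

The curves $H=0$ and $H=9/2$ meet $\partial D$ transversally, so the active constraints in (13) are independent.

The part of $\Sigma$ with $t\ge0$ is a copy of $D\cap\{H\ge0\}$. This is a connected planar surface with $g+b$ boundary circles, and the $g+1$ arcs lie on different circles. The part with $t\le0$ is a copy of $D\cap\{0\le H\le9/2\}$. This is a disc, because the line $\xi_1=9/2$ cuts every window open.

The two parts are glued along the $g+1$ arcs. Each gluing after the first merges two boundary circles. So $\Sigma$ is connected, has $b$ boundary circles, and has Euler characteristic

$$(2-g-b)+1-(g+1)=2-2g-b .$$

It is orientable, since $(t,\xi_2)$ are local coordinates everywhere. Hence it has genus $g$.

*The model.* Begin as in (1), up to the constraint $\varrho(\sigma_0)\ge0$. Add a section that changes the pair to $(\sigma_0,H(\sigma_0))$. Attach one cell with direction $e$, range $\mathbb R$, offset $0$, gain $\kappa$ and variable $t$. End with a line of impedance $e$ leading to the inverter, and impose $w\le\kappa\sqrt{9/2}$ there.

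If the sections were exact, we would have $t^2=H(\xi)$, the set-point would have coordinates $(\xi_1-\kappa t,\xi_2)$, and the last constraint would read

$$-t+(t^2+\xi_1)/\kappa\le\sqrt{9/2}.$$

For large $\kappa$, Lemma 2 shows that the resulting set is diffeomorphic to $\Sigma$, with independent active constraints. For large $\kappa$ we also have $\kappa\ne2t$ on it. This says that the differentials of $H-t^2$, $\xi_1-\kappa t$ and $\xi_2$ are independent.

Fix such a $\kappa$ and an inactive box $X$. Since $\sigma_0$ is confined to $Q$, both independence properties and the diffeomorphism type persist for sufficiently accurate sections. A vector in the kernel of $J$ then leaves $(\sigma_0,t)$ unchanged to first order, and hence vanishes as in (1). The model is regular, and Proposition 1 applies.

For a disconnected surface, use one domain $D$ for each component, translated apart in the $\xi_2$-direction. □

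*Remark* 1. The sections use cells on both sides of their folds, so Proposition 2 does not apply. We do not claim that the states in Theorem 3 are normal.

### C. An obstruction for many set-points

Two parts of a tree that meet at one bus interact through only three real numbers. This limits the possible shapes when $d$ is large.

**Proposition 3.** *For every $d\ge10$ there are a solid ellipsoid $\Sigma\subset\mathbb R^d$ and $\zeta>0$ such that no radial network with $d$ set-points admits a homeomorphism $\Phi:\Sigma\to\mathcal K$ with $\sup|\pi\circ\Phi-\mathrm{id}|<\zeta$.*

*Proof.* Let $L\subset\mathbb R^d$ be a four-dimensional subspace that projects injectively onto every set of four coordinates, and let $\mathbb S$ be its unit sphere. Split the coordinates into two groups of size at least four, and write $x=(x',x'')$. If $x\in\mathbb S$, then $(x',-x'')\notin L$.

Choose $\zeta$ so that all these points, for all such splittings, have distance more than $4\zeta$ from $L$. Let $\Sigma\supset\mathbb S$ be an ellipsoid within distance $\zeta$ of $L$. If $\Phi$ exists, then $\pi(\mathcal K)$ lies within $2\zeta$ of $L$.

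The tree has a bus $i$ whose removal leaves components with at most $d/2$ set-points each. Sort these components and the individual set-points at $i$ into two groups, each holding at least $d/3$ set-points, and hence at least four.

To each $x\in\mathbb S$ assign the magnitude $v_i$ and the complex power that the first group supplies to bus $i$ in the state $\Phi(x)$. This is a continuous map from a $3$-sphere to $\mathbb R^3$. By the Borsuk–Ulam theorem, it takes the same value at some pair $\pm x$.

Combine the first group of $\Phi(x)$ with the second group of $\Phi(-x)$. If $i\ne0$, rotate the phases in the group without the slack bus so that the two voltages at $i$ agree. The resulting state is feasible. Its set-point is within $2\zeta$ of $(x',-x'')$, which is a contradiction. □

## VI. Conclusion

The hypotheses under which projected gradient descent runs in closed loop imply that the feasible set is immersed in set-point space. For meshed networks they place no further restriction on its topology, even if all voltages are nearly nominal and all feasible states are normal. In particular, a connected regular feasible set can contain arbitrarily many states with the same set-points. A radial network with one inverter already produces every compact orientable surface without closed components.

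Our networks are large and finely tuned. They have large fixed injections of both signs, and their Jacobians are nonsingular but badly conditioned. Normality is a static property, and we make no claim about stability under load dynamics. It remains open which regular feasible sets of radial networks consist of normal states, and which diffeomorphism types occur on trees with three or more set-points.
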